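# ON THE SET OF COSTS FOR WHICH NO (s, S) POLICY IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

One who adopts an (s, S) policy seldom knows the costs exactly, and so would like the form of the policy to be right whatever they are. Dvoretzky, Kiefer and Wolfowitz [**6**] determined when this is so in the one-period problem with a fixed penalty for shortage. Some (s, S) policy is optimal for *every* choice of the costs if and only if the distribution function of demand is concave. They also treated the cases in which two of the three costs are known. In the present paper we ask how much of their conclusion survives when a small set of costs is allowed to be exceptional.

We measure the exceptional set by an area, defined in Section 2, which does not depend on the units of goods or of money. Our main result is as follows. Let demand take the values $0,1,\dots,N$, and let its distribution be at total variation distance at least $\delta$ from all those that satisfy the condition of [**6**]. For fixed $0<\delta<1$ and $N\to\infty$, the least possible area of the exceptional set lies between

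$$\Big(\tfrac12-o(1)\Big)\frac{h(\delta)}{\log N}\quad\text{and}\quad\big(\log 2+o(1)\big)\frac{h(\delta)}{\log N},\qquad h(\delta)=4\big(1-\sqrt{1-\delta}\,\big)^2. \tag{1.1}$$

(Logarithms are natural.) Thus exceptional sets of area $o(1/\log N)$ force the distribution to approach the class found in [**6**], while exceptional sets of area $O(1/\log N)$ do not. In particular, a distribution may be nearly singular to every member of that class and still admit an optimal (s, S) policy for nearly all costs.

We prove two further results. For a unimodal density, the area is exactly the Kullback–Leibler divergence of the distribution from its least concave majorant. When only one cost varies, with the other two scaled as in Section 7, the critical size of the exceptional set is of order $1/N$ instead of $1/\log N$.

Later work has supplied sufficient conditions for problems with many periods. The basic ones are due to Scarf [**10**] and Veinott [**12**]. For fixed shortage penalties see Aneja and Noori [**1**] and the correction by Çetinkaya and Parlar [**3**]. We know of no earlier estimate of the size of the exceptional set.

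The logarithm in (1.1) appears because the question is a form of Kakeya's problem on overlapping triangles, and we borrow two methods from that subject. The lower bound uses the second moment argument of Córdoba [**4**]. The example adapts the construction of Besicovitch [**2**] and Perron, in the efficient forms given by Schoenberg [**11**] and Keich [**7**]. For freely translated triangles of equal heights and unequal widths, the order of the least area was recently found in [**13**, Corollary 9.6]. What we add is the reduction of the inventory problem to such a question, the estimates for the unequal heights and weighted area that arise here, and the realization of the construction by a distribution function.

## 2. STATEMENT OF THE PROBLEMS

Let $F$ be the distribution function of a nonnegative demand. As in [**6**], raising the stock from $x$ to $y\geqslant x$ results in the expected loss

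$$V(x,y)=cy+A[1-F(y)]+K\,\mathbf 1\{y>x\},\qquad c,A,K>0. \tag{2.1}$$

An (s, S) policy, $0\leqslant s\leqslant S$, raises the stock to $S$ if $x<s$ and otherwise orders nothing. It is optimal if it minimizes (2.1) for every $x$. Only the ratios

$$\theta=c/A,\qquad \kappa=K/A$$

matter. The *exceptional set* $E(F)$ consists of the pairs $(\theta,\kappa)$ for which no (s, S) policy is optimal. Its *area* is

$$a(F)=\iint_{E(F)}\frac{d\theta}{\theta}\,d\kappa. \tag{2.2}$$

A change in the unit of goods multiplies $\theta$ by a constant and leaves (2.2) unaltered. Unless demand is identically zero, the costs for which ordering sometimes pays form a set of infinite area.

Let $C$ be the class of distribution functions concave on $[0,\infty)$. Theorem 3 of [**6**] says that $E(F)$ is empty exactly when $F\in C$. We write

$$\|F-G\|=\sup_B|P_F(B)-P_G(B)|,\qquad \operatorname{dist}(F,C)=\inf_{G\in C}\|F-G\|.$$

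In the *discrete case*, demand, stock and orders are integers, and $\beta_k$ is the probability that demand equals $k$. The class $C$ is then defined by $\beta_1\geqslant\beta_2\geqslant\cdots$ (see [**6**, Theorem 4]).

We consider three problems:

(I) To estimate $a(F)$ in terms of $F$ and its least concave majorant.

(II) To find how small $a(F)$ can be when $\operatorname{dist}(F,C)\geqslant\delta$.

(III) To answer the corresponding question when only $c$, or only $A$, varies, as in Theorems 1 and 2 of [**6**].

Section 3 contains preliminaries. Problem (I) is treated in Section 4, Problem (II) in Sections 5 and 6, and Problem (III) in Section 7. Section 8 describes the geometry behind the proofs.

## 3. PRELIMINARY CONSIDERATIONS

For $\theta>0$ put

$$H_\theta(x)=F(x)-\theta x,\qquad \varphi(\theta)=\max_{x\geqslant0}H_\theta(x),\qquad \Gamma_\theta(x)=\max_{y\geqslant x}H_\theta(y)-H_\theta(x).$$

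The maxima exist because $H_\theta$ is upper semicontinuous and tends to $-\infty$. An optimal policy must order at $x$ if $\Gamma_\theta(x)>\kappa$, must not if $\Gamma_\theta(x)<\kappa$, and may do either in case of equality. Let $S$ be any point at which $H_\theta$ attains $\varphi(\theta)$. The next lemma restates the criterion of [**6**, Section 3].

LEMMA 1. *The pair $(\theta,\kappa)$ belongs to $E(F)$ if and only if*

$$\Gamma_\theta(x)<\kappa<\Gamma_\theta(x')\quad\text{for some }x<x'. \tag{3.1}$$

*This happens if and only if at least one of the following occurs:*

*Backward failure: $H_\theta(x)>\varphi(\theta)-\kappa>H_\theta(x')$ for some $x<x'\leqslant S$.*

*Forward failure: $H_\theta(y)-H_\theta(x)>\kappa$ for some $y>x\geqslant S$.*

PROOF. Clearly (3.1) excludes every (s, S) policy. Suppose (3.1) is false, and let $s=\sup\{x\mid\Gamma_\theta(x)>\kappa\}$, with $s=0$ if the set is empty. Since $\Gamma_\theta(S)=0$, we have $s\leqslant S$. Also $\Gamma_\theta\geqslant\kappa$ to the left of $s$, and $\Gamma_\theta\leqslant\kappa$ to the right. On $[0,S]$ we have $\Gamma_\theta=\varphi(\theta)-H_\theta$. Hence $\Gamma_\theta(s)\leqslant\kappa$, trivially if $s=S$ and by right continuity if $s<S$. So the (s, S) policy is optimal.

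If $x'\leqslant S$, then (3.1) is the same as backward failure. If $x'>S$, it implies forward failure. Conversely, forward failure gives (3.1) with $S$ as the left point. ∎

Since $\Gamma_\theta(x)$ is finite and convex in $\theta$, (3.1) shows that $E(F)$ is open.

In the discrete case the lemma holds with integral arguments; one takes for $s$ the integer following the last $x$ with $\Gamma_\theta(x)>\kappa$. Let $F^0$ be the linear interpolate of $F$ between the integers.

LEMMA 2. *The exceptional set of $F$ in the discrete case is $E(F^0)$, and its distance from $C$ is $\operatorname{dist}(F^0,C)$.*

PROOF. For $F^0$ the function $H_\theta$ is linear between integers, so $S$ may be taken integral. Given a failure of either kind, move each nonintegral point to the end of its unit interval that is more favorable to the required inequality. Two points in the same interval move apart. Points in different intervals cannot pass each other, nor can they meet, since their values of $H_\theta$ differ. Thus a failure occurs only if it occurs at integers.

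For the distances, $\|F^0-G^0\|=\|F-G\|$ gives one inequality. The other holds because rounding demand up to an integer carries $F^0$ to $F$, carries concave distributions into the discrete class $C$, and does not increase distances. ∎

Let $F^*$ be the least concave majorant of $F$, and put $\Delta=F^*-F$. Then $F^*\in C$ is continuous on $[0,\infty)$, satisfies $F^*(0)=F(0)$, and has a nonincreasing density $f^*$ on $(0,\infty)$. We call the components of the open set $\{\Delta>0\}$ *faces*. On a face $(u,v)$ the function $F^*$ is linear. Its slope $q$ is positive, for otherwise $F(u)=F^*(u)=1$. Hence $v<\infty$ and $\Delta(u)=\Delta(v)=0$.

The line $\varphi(\theta)+\theta x$ supports $F^*$ at $S$. Therefore, almost everywhere,

$$f^*\geqslant\theta\ \text{ on }(0,S),\qquad f^*\leqslant\theta\ \text{ on }(S,\infty). \tag{3.2}$$

In particular, for a face $(u,v)$ of slope $q$,

$$S\geqslant v\ \text{ if }\theta<q,\qquad S\leqslant u\ \text{ if }\theta>q. \tag{3.3}$$

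When we say that $F$ has a density we mean a density on $(0,\infty)$. An atom at zero is allowed.

## 4. PROBLEM (I)

THEOREM 1. *For every $F$,*

$$a(F)\geqslant 2\sup_x\Delta(x)^2, \tag{4.1}$$

*and the constant 2 cannot be increased. If $F$ has a density $f$, then*

$$a(F)\leqslant\int_0^\infty f\log\frac f{f^*}\,dx, \tag{4.2}$$

*with equality whenever $f$ is unimodal.*

PROOF. For $p\geqslant0$ and $q>0$, the integral of $|\theta-p|/\theta$ over the interval between $p$ and $q$ is

$$J(p,q)=p\log(p/q)-p+q.$$

(This underlies a known integral representation of the divergence; see [**8**].)

*Upper bound.* Fix $\theta$. Suppose $H_\theta(x)>b>H_\theta(x')$ with $x<x'\leqslant S$. The last point of $[x,x']$ where $H_\theta=b$ belongs to the set $Z\subset[0,S]$ on which $H_\theta'$ is nonpositive or does not exist. By absolute continuity, $H_\theta(Z)$ has measure at most $\int_Z|H_\theta'|=\int_0^S(\theta-f)^+$. Forward failure requires $\kappa<\int_S^\infty(f-\theta)^+$. So the section of $E(F)$ at $\theta$ has length at most

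$$\int_0^S(\theta-f)^+dx+\int_S^\infty(f-\theta)^+dx. \tag{4.3}$$

By (3.2), the conditions $x<S$ and $\theta<f^*(x)$ agree for almost all $(x,\theta)$. Integrating (4.3) against $d\theta/\theta$ therefore gives $\int J(f,f^*)\,dx$. This is the right side of (4.2), since $\int f=\int f^*$.

If $f$ is unimodal, then $H_\theta$ is nonincreasing on some $[0,x_1]$, nondecreasing on $[x_1,x_2]$, and nonincreasing afterwards. We may take $S=x_2$ or $S=0$. In the first case every level between $H_\theta(x_1)$ and $H_\theta(0)$ gives backward failure. In the second, every $\kappa<H_\theta(x_2)-H_\theta(x_1)$ gives forward failure. In both cases the length (4.3) is attained.

*Lower bound.* Let $z$ lie in a face $(u,v)$ of slope $q$. Let $p_1<q<p_2$ be the slopes of the chords of $F$ over $[u,z]$ and $[z,v]$. By (3.3), for $p_1<\theta<q$ the points $u,z$ give backward failure on an interval of values of $\kappa$ of length $(\theta-p_1)(z-u)$. For $q<\theta<p_2$ the points $z,v$ give forward failure on an interval of length $(p_2-\theta)(v-z)$.

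Put $\mu=q(v-u)\leqslant1$, $t=(z-u)/(v-u)$ and $t'=t-\Delta(z)/\mu$. Then

$$a(F)\geqslant(z-u)J(p_1,q)+(v-z)J(p_2,q)=\mu\Big[t'\log\frac{t'}t+(1-t')\log\frac{1-t'}{1-t}\Big].$$

By Pinsker's inequality [**5**, Lemma 11.6.1] the bracket is at least $2(t-t')^2$. This proves (4.1).

Finally, let $f=1-2\epsilon$ on $(0,\frac12)$ and $f=1+2\epsilon$ on $(\frac12,1)$. Then $\sup\Delta=\epsilon$, and (4.2) gives $a(F)=2\epsilon^2+O(\epsilon^4)$. ∎

*Remark:* By (4.2) and Pinsker's inequality, $a(F)\geqslant2\|F-F^*\|^2$ for every unimodal density. Together with (4.1), this suggests that such an inequality might hold for all $F$. We shall see that it fails with any positive constant, and that the loss is logarithmic in the number of oscillations of the density.

## 5. PROBLEM (II): THE LOWER BOUND

Define

$$d_n(F)=\sup\sum_{k=1}^n[\Delta(y_k)-\Delta(x_k)],\qquad 0\leqslant x_1\leqslant y_1\leqslant\cdots\leqslant x_n\leqslant y_n.$$

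We say that a density has *$n$ monotone pieces* if $(0,\infty)$ can be divided into at most $n$ intervals on each of which it is monotone. Recall the function $h$ of (1.1), and note that $t^2\leqslant h(t)\leqslant4t^2$ on $[0,1]$.

THEOREM 2. *For every $F$, every $n\geqslant1$ and every $0<\eta<1$,*

$$a(F)\geqslant\frac{h\big((1-\eta)\,d_n(F)\big)}{2\log n+5+\log(1/\eta)}. \tag{5.1}$$

*If $F$ has a density with $n$ monotone pieces, then $d_n(F)\geqslant\operatorname{dist}(F,C)$.*

PROOF. Consider one of the sums defining $d_n(F)$, and discard its nonpositive terms. Each remaining $y_k$ lies in a face $(u,v)$, and replacing $x_k$ by $\max(x_k,u)$ does not decrease the term. As the denominator in (5.1) increases with $n$, it suffices to treat $n$ disjoint intervals $I_k=(x_k,y_k)$, each contained in a face and each contributing a positive term. Call their sum $d$.

Let $\ell_k$ be the length of $I_k$, let $q_k$ be the slope of $F^*$ on it, and let $p_k$ be the slope of the chord of $F$ over it. Put $\mu_k=q_k\ell_k$. Then

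$$0\leqslant p_k<q_k,\qquad \sum\mu_k\leqslant1,\qquad d=\sum\ell_k(q_k-p_k).$$

Define

$$T_k=\{(\theta,b)\mid p_k+\eta(q_k-p_k)<\theta<q_k,\quad H_\theta(y_k)<b<H_\theta(x_k)\}.$$

By (3.3) and Lemma 1, the map $(\theta,b)\mapsto(\theta,\varphi(\theta)-b)$ carries every $T_k$ into $E(F)$. It preserves the measure (2.2). Put

$$\rho_k=\frac{\mathbf 1_{T_k}}{\theta-p_k},\qquad\psi=\sum_k\sqrt{q_k}\,\rho_k .$$

Schwarz's inequality gives

$$\Big(\iint\psi\,\theta^{-1/2}\,d\theta\,db\Big)^2\leqslant a(F)\iint\psi^2\,d\theta\,db. \tag{5.2}$$

*The left side.* The section of $T_k$ at $\theta$ has length $\ell_k(\theta-p_k)$. Hence, with $t_k=(1-\eta)(q_k-p_k)/q_k$,

$$\iint\psi\,\theta^{-1/2}\,d\theta\,db=\sum_k2\mu_k\big(1-\sqrt{1-t_k}\,\big)\geqslant\sqrt{h((1-\eta)d)}. \tag{5.3}$$

The last step is Jensen's inequality. It applies because $\sqrt h$ is convex and vanishes at zero, while $\sum\mu_k\leqslant1$ and $\sum\mu_kt_k=(1-\eta)d$.

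*The right side.* The diagonal terms of $\iint\psi^2$ add up to

$$\sum_k q_k\iint\rho_k^2=\sum_k\mu_k\log(1/\eta)\leqslant\log(1/\eta). \tag{5.4}$$

If $(\theta,b)\in T_k$, the line $b+\theta x$ meets the chord over $I_k$ at a single abscissa $\xi_k\in I_k$, given by

$$F(x_k)+p_k(\xi_k-x_k)=b+\theta\xi_k.$$

Thus $(p_k-\theta)\,d\xi_k=db+\xi_k\,d\theta$. For $j<k$ the map $(\theta,b)\mapsto(\xi_j,\xi_k)$ is one-to-one on $T_j\cap T_k$, since two points determine a line. Its Jacobian has absolute value $(\xi_k-\xi_j)\rho_j\rho_k$. Consequently

$$\iint\rho_j\rho_k\,d\theta\,db\leqslant\int_{I_k}\int_{I_j}\frac{dx\,dy}{y-x}.$$

Let $w=\sqrt{f^*}$, so that $w$ is nonincreasing, $\int w^2\leqslant1$, and $w=\sqrt{q_k}$ on $I_k$. Writing $w(x)w(y)=w(y)^2+[w(x)-w(y)]w(y)$, we find that the off-diagonal terms add up to at most $2(P+Q)$, where

$$P=\sum_kq_k\int_{I_k}\int_0^{x_k}\frac{dx\,dy}{y-x},\qquad Q=\int_0^\infty\!\!\int_0^y\frac{[w(x)-w(y)]\,w(y)}{y-x}\,dx\,dy.$$

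Since $q_ky_k\leqslant F^*(y_k)\leqslant1$,

$$P\leqslant\sum_k\mu_k\Big(1+\log\frac{y_k}{\ell_k}\Big)\leqslant\sum_k\mu_k\Big(1+\log\frac1{\mu_k}\Big)\leqslant1+\log n. \tag{5.5}$$

Here we used that $t(1-\log t)$ is concave and increasing on $[0,1]$.

In $Q$ substitute $x=ty$. Schwarz's inequality gives $\int w(ty)w(y)\,dy\leqslant t^{-1/2}\int w^2$, and so

$$Q\leqslant\int_0^1\frac{t^{-1/2}-1}{1-t}\,dt=2\log2. \tag{5.6}$$

As $2+4\log2<5$, the relations (5.2)–(5.6) prove (5.1).

*The last assertion.* The distance $\|F-F^*\|=\int(f^*-f)^+$ is the total increase of $\Delta$. It is therefore enough to show that, within each piece, all the increase takes place on one subinterval where $\Delta$ is nondecreasing.

Where $f$ is nondecreasing, $\Delta$ is concave and this is clear. Where $f$ is nonincreasing, $\Delta$ is convex on every interval on which it is positive. It thus cannot be positive between two of its zeros in the piece, and it is first nonincreasing and then nondecreasing there. ∎

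## 6. PROBLEM (II): THE EXAMPLE

The example is a uniform distribution with additional masses placed at equal distances. Their sizes are determined by the binary digits of their positions.[1]

THEOREM 3. *Let $0<\epsilon<1$, and let $m\geqslant1$, $R\geqslant1$, $M\geqslant2$ be integers. In the discrete case there is a distribution $F$ on $\{1,\dots,MR2^m\}$ such that*

$$\operatorname{dist}(F,C)\geqslant\epsilon\Big(1-\frac1M\Big),\qquad a(F)\leqslant\frac{h(\epsilon)}m+\frac\epsilon R\log(1+\epsilon M2^m). \tag{6.1}$$

PROOF. *Construction.* Put $L=R2^m$, $N=ML$, $p=1-\epsilon$, $\omega=(1-\sqrt p)/m$, and

$$\sigma_j=(\sqrt p+j\omega)^2\qquad(0\leqslant j\leqslant m).$$

Thus $p=\sigma_0<\cdots<\sigma_m=1$, and the differences $\sigma_j-\sigma_{j-1}$ increase with $j$. Write an integer $0\leqslant i\leqslant L$ as

$$i=r2^m+\sum_{j=1}^me_j2^{j-1},\qquad e_j\in\{0,1\},$$

and define

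$$\Phi(i)=r2^m+\sum_{j=1}^me_j2^{j-1}\sigma_j. \tag{6.2}$$

Then $0\leqslant i-\Phi(i)\leqslant\epsilon(2^m-1)$. With the convention $\sigma_{m+1}=1$, each increment $\Phi(i+1)-\Phi(i)$ has the form $2^{j-1}\sigma_j-\sum_{1\leqslant l<j}2^{l-1}\sigma_l$, which is at least $\sigma_j$. Hence

$$p\leqslant\Phi(i+1)-\Phi(i)\leqslant1+\epsilon(2^m-1). \tag{6.3}$$

Extend $\Phi$ continuously to $[0,L]$, with slope $p$ on each $[i,i+1-1/M]$ and linearly on each $[i+1-1/M,i+1]$. By (6.3), $\Phi$ is convex on each $[i,i+1]$, and all its slopes lie between $p$ and $1+\epsilon M2^m$. Since $\Phi(i)\leqslant i$, with equality at the multiples of $2^m$, it follows that

$$0\leqslant x-\Phi(x)\leqslant\epsilon2^m\qquad(0\leqslant x\leqslant L). \tag{6.4}$$

Put $\Phi(x)=L$ for $x>L$, and define $F$ by $F^0(x)=\Phi(x/M)/L$.

*The distance.* The set $\{M,2M,\dots,N\}$ has probability $1-p(1-1/M)$ under $F$. Under any member of $C$ it has probability at most $1/M$. The difference is at least $\epsilon(1-1/M)$.

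*The area.* By Lemma 2 we may work with $F^0$. Put $\vartheta=N\theta$ and

$$H(x)=\Phi(x)-\vartheta x=L\,H_\theta(Mx).$$

Let $\ell(\vartheta)$ be the length of the section of $E(F^0)$ at $\theta$, so that $a(F)=\int\ell(\vartheta)\,d\vartheta/\vartheta$.

Suppose first that $\vartheta>1$. By (6.4), $H$ is greatest at $0$, so only forward failure is possible. Again by (6.4), $H(y)-H(x)\leqslant\epsilon2^m$ for $x<y$, whence $\ell(\vartheta)\leqslant\epsilon/R$. Moreover $\ell(\vartheta)=0$ when $\vartheta$ exceeds all the slopes of $\Phi$. This range therefore contributes at most the second term of the bound in (6.1).

Now let $\vartheta<1$. Then $H$ is greatest at $L$ and decreases afterwards, so only backward failure is possible. There is none if $\vartheta\leqslant p$.

Let $\vartheta>p$, and suppose $H(x)>b>H(x')$ with $x<x'\leqslant L$. Let $z$ be the last point of $[x,x']$ at which $H=b$, and let $i$ be its integral part. The right derivative of $H$ at $z$ is negative. Since $H$ is convex on $[i,i+1]$ with slopes at least $p-\vartheta$,

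$$H(i)-(\vartheta-p)\leqslant b\leqslant H(i). \tag{6.5}$$

So $L\,\ell(\vartheta)$ is at most the length of the union of the $L$ intervals (6.5). In particular $\ell(\vartheta)\leqslant\vartheta-p$.

Suppose $\sigma_{k-1}\leqslant\vartheta\leqslant\sigma_k$. Divide $0,\dots,L-1$ into $L/2^k$ consecutive blocks of $2^k$ integers. Within a block only $e_1,\dots,e_k$ vary. By (6.2), the intervals (6.5) belonging to one block all lie in an interval of length

$$(\vartheta-\sigma_0)+\sum_{j=1}^{k-1}2^{j-1}(\vartheta-\sigma_j)+2^{k-1}(\sigma_k-\vartheta).$$

The coefficient of $\vartheta$ here is zero, and the expression equals

$$\sum_{j=1}^k2^{j-1}(\sigma_j-\sigma_{j-1})\leqslant2^k(\sigma_k-\sigma_{k-1}).$$

Summing over the blocks, we obtain

$$\ell(\vartheta)\leqslant\sigma_k-\sigma_{k-1}\qquad(\sigma_{k-1}<\vartheta<\sigma_k). \tag{6.6}$$

It remains to integrate. On the first interval we use $\ell(\vartheta)\leqslant\vartheta-p$ and substitute $\vartheta=t^2$:

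$$\int_{\sigma_0}^{\sigma_1}\frac{\vartheta-p}{\vartheta}\,d\vartheta\leqslant\int_{\sqrt p}^{\sqrt p+\omega}4(t-\sqrt p)\,dt=2\omega^2.$$

For $k\geqslant2$ put $u=\sqrt{\sigma_{k-1}}$ and $v=\sqrt{\sigma_k}$, so that $v-u=\omega$ and $uv\geqslant k(k-1)\omega^2$. By (6.6) and the inequality $\log(v/u)\leqslant(v-u)/\sqrt{uv}$, the $k$th interval contributes at most

$$2(v^2-u^2)\log\frac vu\leqslant4\omega^2\sqrt{1+\frac{\omega^2}{4uv}}\leqslant4\omega^2\Big(1+\frac1{8k(k-1)}\Big).$$

The total is at most $2\omega^2+4\omega^2(m-1+\frac18)\leqslant4m\omega^2=h(\epsilon)/m$. ∎

Let $a_N(\delta)$ be the infimum of $a(F)$, in the discrete case, over the distributions on $\{0,\dots,N\}$ with $\operatorname{dist}(F,C)\geqslant\delta$. We can now prove the main result.

THEOREM 4. *For each fixed $0<\delta<1$,*

$$\frac12\leqslant\liminf_{N\to\infty}\frac{a_N(\delta)\log N}{h(\delta)}\leqslant\limsup_{N\to\infty}\frac{a_N(\delta)\log N}{h(\delta)}\leqslant\log2. \tag{6.7}$$

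*For all $0<\delta\leqslant\frac12$ and $N\geqslant16$,*

$$\frac{\delta^2}{17\log N}\leqslant a_N(\delta)\leqslant\frac{70\,\delta^2}{\log N}. \tag{6.8}$$

*Both statements remain true if the infimum is taken, with stock continuously variable, over the densities with $N$ monotone pieces.*

PROOF. If $F$ is a distribution on $\{0,\dots,N\}$, the density of $F^0$ has $N$ monotone pieces. By Lemma 2 it thus suffices to prove the lower bounds for densities and the upper bounds in the discrete case.

Theorem 2 with $\eta=1/\log N$ gives the lower bound in (6.7). With $\eta=\frac12$ it gives $a(F)\geqslant\delta^2/(8\log N+23)$, which implies the lower bound in (6.8).

For the upper bound in (6.7), let $m$ be the largest integer with $m^42^m\leqslant N$, so that $m\sim\log N/\log2$. Apply Theorem 3 with $M=m$, $R=m^3$ and $\epsilon=\delta/(1-1/m)$, which is less than 1 for large $N$. The last term in (6.1) is $O(m^{-2})$, and the bound follows.

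For (6.8), let $m$ be the largest integer with $4m4^m\leqslant N$. Take $M=4$, $R=m2^m$ and $\epsilon=4\delta/3$. Each term of the area bound in (6.1) is at most $4\epsilon^2/m$. Also $N<(m+1)4^{m+2}\leqslant2^{7m}$. Hence

$$a(F)\leqslant\frac{128}{9}\cdot\frac{7\log2}{\log N}\,\delta^2\leqslant\frac{70\,\delta^2}{\log N}.\qquad∎$$

*Remark:* Theorem 3 yields a sequence with $\operatorname{dist}(F,C)\to1$ and $a(F)\to0$. After a change of unit, the corresponding $F^0$ are distributions on $[0,1]$. If $(c,A,K)$ is drawn from any fixed probability density, the probability that an (s, S) policy is optimal for them tends to 1. So the phenomenon does not depend on the particular measure (2.2).

## 7. PROBLEM (III)

We remain in the discrete case. Fix $0\leqslant\alpha<1$ and $\lambda\geqslant0$ with $\alpha+\lambda>0$. Put $\gamma=\lambda N$, and restrict the costs to the line $\kappa=\alpha+\gamma\theta$. Let $\Lambda(F)$ be the measure, with respect to $d\theta/\theta$, of the exceptional set on this line. Let $C'$ be the class of distributions for which that set is empty.

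For $\lambda=0$, $C'$ is the class of [**6**, Theorem 1], where $c$ varies and $K/A=\alpha$. For $\alpha=0$ it is the class of [**6**, Theorem 2], where $A$ varies and $K/c=\lambda N$.

THEOREM 5. *Every distribution $F$ on $\{0,\dots,N\}$ satisfies*

$$\Lambda(F)\geqslant\frac{\alpha+\lambda}{2(1+\lambda)}\cdot\frac{\operatorname{dist}(F,C')}N.$$

*If $N\geqslant1/(\alpha+\lambda)$ is a multiple of 4, there is such an $F$ with*

$$\Lambda(F)\leqslant\frac2N,\qquad\operatorname{dist}(F,C')\geqslant\frac{1-\alpha}{6(1+\lambda)}.$$

PROOF. For any distribution on the nonnegative integers define

$$\tau(k)=\sup_{y>k}\frac{F(y)-F(k)-\alpha}{y-k+\gamma}. \tag{7.1}$$

The quotient tends to zero as $y\to\infty$. So $0\leqslant\tau(k)\leqslant1$, and a positive supremum is attained. The difference $\Gamma_\theta(k)-\kappa$ has the sign of $\tau(k)-\theta$. By (3.1), the exceptional set on the line is the union of the intervals $\tau(j)<\theta<\tau(k)$ with $j<k$.

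If $\beta_k\geqslant\tau(k)$, then $\tau(k-1)\geqslant\tau(k)$. This is trivial when $\tau(k)=0$, and otherwise follows by using the same $y$ in (7.1).

Suppose instead that $e_k=\tau(k)-\beta_k>0$. If $\tau(k-1)>0$, let $y\geqslant k$ attain it and put $r=y-k+1+\gamma$. Then

$$r\,\tau(k-1)=F(y)-F(k-1)-\alpha\leqslant\beta_k+(r-1)\tau(k)=r\,\tau(k)-e_k.$$

The left side is at most 1, so $\tau(k)/\tau(k-1)\geqslant1+e_k$. If $\tau(k-1)=0$, this ratio is infinite.

We draw two conclusions. First, $F\in C'$ if and only if[2]

$$F(y)-F(k)-\alpha-\beta_k(y-k+\gamma)\leqslant0\qquad(1\leqslant k<y). \tag{7.2}$$

Second, with $e=\sup_{k\geqslant1}(\tau(k)-\beta_k)^+\leqslant1$, we have $\Lambda(F)\geqslant\log(1+e)\geqslant e/2$.

*Lower bound.* For distributions on $\{0,\dots,N\}$, (7.2) need only be checked for $y\leqslant N$. Its left side is affine in the distribution. It is at most $e(1+\lambda)N$ for $F$, and it equals $-(\alpha+\lambda)$ for the uniform distribution $U$ on $\{1,\dots,N\}$. Therefore $(1-t)F+tU\in C'$ for

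$$t=\min\{1,\ e(1+\lambda)N/(\alpha+\lambda)\}.$$

Thus $\operatorname{dist}(F,C')\leqslant t$, which gives the first assertion.

*Example.* Put $\theta_0=(1-\alpha)/(N+\gamma)$. For $1\leqslant k\leqslant N/2$ let $\beta_k=0$ if $k$ is odd and $\beta_k=2\theta_0$ if $k$ is even. Let $\beta_k=\theta_0$ for $N/2<k<N$, and let $\beta_N=\theta_0+\alpha+\gamma\theta_0$. These numbers add up to 1. For $k<N$ we have $F(k)=k\theta_0$, except that $F(k)=(k-1)\theta_0$ for odd $k<N/2$.

For $k<N$, the quotient in (7.1) lies between $\theta_0$ and $\theta_0(1+2/N)$ when $y=N$, and is smaller when $y>N$. It is at most $\theta_0$ when $y<N$, because the assumption on $N$ implies $\theta_0\leqslant\alpha+\gamma\theta_0$. Also $\tau(k)=0$ for $k\geqslant N$. Hence $\Lambda(F)\leqslant\log(1+2/N)\leqslant2/N$.

Now let $G\in C'$ and $d=\|F-G\|$. By (7.2) for $G$ with $y=N$, each odd $k<N/2$ has probability under $G$ at least

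$$\frac{F(N)-F(k)-\alpha-d}{N-k+\gamma}\geqslant\theta_0-\frac{2d}N.$$

These $N/4$ points have probability zero under $F$. So $d\geqslant N\theta_0/4-d/2$, that is, $d\geqslant N\theta_0/6$, as asserted. ∎

## 8. GEOMETRIC INTERPRETATION

Associate with the costs $(\theta,\kappa)$ the line $z=b+\theta x$, where $b=\varphi(\theta)-\kappa$. Backward failure means that, to the left of $S$, the graph of $F$ passes from above this line to below it.

Take a straight piece of the graph, of slope $p$, over an interval $(x_1,x_2)$ in a face of slope $q>p$. The lines that meet it and have $p<\theta<q$ form a thin triangle in the $(\theta,b)$ plane. The long sides of the triangle have slopes $-x_1$ and $-x_2$. Disjoint intervals of stock thus give triangles pointing in different directions, and altering the masses between the pieces translates the triangles. Theorem 2 says that no arrangement can save more than a logarithmic factor by overlapping. The masses prescribed by (6.2) arrange the triangles into a Perron tree, which achieves such a saving.

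The arrangement is essential. Suppose we use equal masses in Section 6, by taking $\Phi(i)=i$. For $p<\vartheta<1$, backward failure then occurs on $L$ intervals of levels, of length at least $(\vartheta-p)/2$ and spaced $1-\vartheta$ apart. Hence

$$a(F)\geqslant\int_p^1\min\{(\vartheta-p)/2,\ 1-\vartheta\}\,d\vartheta=\epsilon^2/6$$

for every $L$, although $F^0$ comes uniformly close to its concave majorant as $L\to\infty$.

We have not determined whether the ratio in (6.7) has a limit, or where between $\frac12$ and $\log2=0.693\ldots$ such a limit would lie.

---

[1] Digit expansions of this kind are used to construct Besicovitch sets in [**9**] and [**7**].

[2] For $\gamma=0$, (7.2) says that $-AF$ is $K$-convex on the integers in the sense of Scarf [**10**].

## REFERENCES

[1] ANEJA, Y., AND A. H. NOORI, "The Optimality of (s, S) Policies for a Stochastic Inventory Problem with Proportional and Lump-Sum Penalty Cost," *Management Science*, Vol. 33, 1987, pp. 750–755.

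[2] BESICOVITCH, A. S., "On Kakeya's Problem and a Similar One," *Mathematische Zeitschrift*, Vol. 27, 1928, pp. 312–320.

[3] ÇETINKAYA, S., AND M. PARLAR, "Optimality Conditions for an (s, S) Policy with Proportional and Lump-Sum Penalty Costs," *Management Science*, Vol. 48, 2002, pp. 1635–1639.

[4] CÓRDOBA, A., "The Kakeya Maximal Function and the Spherical Summation Multipliers," *American Journal of Mathematics*, Vol. 99, 1977, pp. 1–22.

[5] COVER, T. M., AND J. A. THOMAS, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[6] DVORETZKY, A., J. KIEFER, AND J. WOLFOWITZ, "On the Optimal Character of the (s, S) Policy in Inventory Theory," *Econometrica*, Vol. 21, 1953, pp. 586–596.

[7] KEICH, U., "On $L^p$ Bounds for Kakeya's Maximal Function and the Minkowski Dimension in $\mathbb R^2$," *Bulletin of the London Mathematical Society*, Vol. 31, 1999, pp. 213–221.

[8] SASON, I., AND S. VERDÚ, "f-Divergence Inequalities," *IEEE Transactions on Information Theory*, Vol. 62, 2016, pp. 5973–6006.

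[9] SAWYER, E., "Families of Plane Curves Having Translates in a Set of Measure Zero," *Mathematika*, Vol. 34, 1987, pp. 69–76.

[10] SCARF, H., "The Optimality of (S, s) Policies in the Dynamic Inventory Problem," in *Mathematical Methods in the Social Sciences, 1959*, Stanford University Press, 1960, pp. 196–202.

[11] SCHOENBERG, I. J., "On the Besicovitch–Perron Solution of the Kakeya Problem," in *Studies in Mathematical Analysis and Related Topics*, Stanford University Press, 1962, pp. 359–363.

[12] VEINOTT, A. F., JR., "On the Optimality of (s, S) Inventory Policies: New Conditions and a New Proof," *SIAM Journal on Applied Mathematics*, Vol. 14, 1966, pp. 1067–1083.

[13] "Planar Kakeya Averages and the Distribution of Midpoints," preprint, arXiv:2612.50599.
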